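\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rr}{\mathrm{rr}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmv}{\mathrm{v}}
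\newcommand{\dBL}{d_{\mathrm{BL}}}

\begin{document}

\title{\Large\bf The exact rate of convergence of the Kaplan-Meier process under rerandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under rerandomization with a fixed balance threshold, the Kaplan-Meier process is known to converge weakly to a non-Gaussian limit. This article determines how fast. If the rerandomization covariates have finite fourth moments, the bounded Lipschitz distance to the limit is $O(n^{-1/2}\log n)$, and this order is exact for every continuous, nonconstant survival function. Under Cram\'er's condition on the covariates, the rate holds uniformly over thresholds down to an exponentially small level. The upper bound also covers the probabilities of simultaneous bands, censoring weights based on a categorical covariate, and, under a nondegeneracy condition, the two arms jointly. No smoothness is required of the relationship between covariates and outcomes. The proof shows that the design acts on the data of one arm as a bounded, smooth change of measure, and then represents that change of measure through latent strata.
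\end{abstract}

\noindent{\it Keywords:} Bahadur representation; Confidence bands; Inverse probability of censoring weighting; Local limit theorem; Rerandomization; Strong approximation

\section{Introduction}

Rerandomization \citep{MR} redraws the treatment allocation until the Mahalanobis distance between the covariate means of the two arms falls below a threshold $c$. For fixed $c$, \citet{LDR} found the limiting law of the difference in means, and \citet{WangLi24} found that of M-estimators. \citet{WangLi22} allowed the threshold to shrink and the number of covariates to grow, and \citet{HW} considered such regimes for quantile treatment effects. The method of \citet{WangLi22} divides a Berry-Esseen bound by the acceptance probability. The resulting error bound grows as the design becomes more stringent, and is uninformative once the acceptance probability is of order $n^{-1/2}$.

For censored outcomes the estimand is an entire curve. The main theorem of \citet[Theorem 2]{CL} shows that, for fixed $c$, the Kaplan-Meier (KM) estimator and its inverse probability of censoring weighted version (IPCW-KM) keep their Bahadur representations and converge weakly to a non-Gaussian process. It gives no rate and does not allow $c$ to decrease. With independent observations, the KM process can be approximated at the rate $n^{-1/2}\log n$ \citep{MRe}, by means of the theorem of \citet{KMT}. Under rerandomization one must also control the covariate means, whose dependence on the outcomes is arbitrary. General couplings, such as those of \citet{AB}, \citet{CY} and \citet{CMU}, have slower rates or need regularity of the joint distribution. Moreover, no coupling by itself can resolve an acceptance region that is smaller than the coupling error.

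We show that rerandomization nevertheless attains the rate of the independent case. With finite fourth moments, the distance between the KM process and the limit of \citet{CL} is at most a constant multiple of
\[
\frac{\log n}{\sqrt n}+\frac{1}{\sqrt{nc}} .
\]
Under Cram\'er's condition the second term improves to $e^{-\epsilon_0n}/\sqrt c$ for some $\epsilon_0>0$. The accuracy of the approximation then does not deteriorate even when the acceptance probability is exponentially small. We also prove a matching lower bound of order $n^{-1/2}\log n$. To our knowledge, these are the first rates of convergence for a survival process under rerandomization.

Two observations lead to the upper bound. First, the estimator for one arm does not use the covariates of the other arm. Averaging over them turns the indicator of a very small ellipsoid into a bounded, smooth weight. This is akin to the behavior of part of a sample conditioned on its sum \citep{DF}, and our proof uses Fourier smoothing as in \citet{Stone}. Second, the weight is a Gaussian convolution, so it can absorb additional noise. We use this to round the regression of the covariates on the outcomes at random, which replaces an arbitrary function by latent strata. Within each stratum the classical one-dimensional approximation applies. Unbounded covariates require a growing number of strata, and a telescoping sum in the manner of multilevel Monte Carlo \citep{Giles} prevents their errors from accumulating.

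Section \ref{sec:prelim} describes the model, the design and the estimators. Section \ref{sec:main} states the upper and lower bounds. Section \ref{sec:ext} treats both arms together and general censoring models, and Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Materials that follow.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions and estimands}

Unit $i=1,\ldots,n$ has baseline covariates and positive potential event and censoring times $T_i(a)$ and $C_i(a)$, $a=0,1$. Two functions of the baseline covariates are distinguished. The vector $Z_i\in\bbR^p$, with $p$ fixed, is used for rerandomization. The variable $D_i$ has finitely many levels, each of positive probability, and is used to model censoring.

\begin{assumption}[Super-population]\label{a:pop}
The units are independent and identically distributed, $\E\|Z\|^4<\infty$, and $\Cov(Z)$ is nonsingular.
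\end{assumption}

\begin{assumption}[Censoring]\label{a:cens}
For $a=0,1$, $T(a)\perp C(a)\mid D$, and $\bbP\{T(a)\wedge C(a)>\tau\mid D=d\}>0$ for every level $d$, where $\tau<\infty$.
\end{assumption}

The estimand is $S_a(t)=\bbP\{T(a)>t\}$, $t\in[0,\tau]$. Completely independent censoring is the case of constant $D$. The event and censoring distributions may have atoms. The design below is affine invariant, so we take $\E Z=0$ and $\Cov(Z)=I$.

\subsection{Simple randomization and rerandomization}

We write $\bbP$ and $\E$ for simple randomization, under which the assignments $A_i$ are independent of each other and of the units, with $\bbP(A_i=a)=\pi_a\in(0,1)$. Let $\bbP_n$ denote the sample average, and let $\bbG_nf=\sqrt n(\bbP_nf-\E f)$. Put $\widehat\pi=\bbP_nA$, $\overline Z=\bbP_nZ$ and $\widehat\Sigma=\bbP_n(Z-\overline Z)(Z-\overline Z)^\top$. The acceptance event of \citet{CL} is
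\begin{equation}\label{eq:accept}
\calE_n=\{U^\top\widetilde\Sigma^{-1}U<c\},\qquad
U=\frac{\sum_{i=1}^n(A_i-\widehat\pi)Z_i}{\sqrt{n\pi_1\pi_0}},\qquad
\widetilde\Sigma=\frac{\widehat\pi(1-\widehat\pi)}{\pi_1\pi_0}\widehat\Sigma ,
\end{equation}
where an allocation with singular $\widetilde\Sigma$ is rejected. Let $\calZ=\sigma(Z_1,\ldots,Z_n)$. The law $\bbP^\rr$ of the rerandomized experiment has density
\[
\rho=\one(\calE_n)/\bbP(\calE_n\mid\calZ)
\]
with respect to $\bbP$. If no allocation is acceptable, we set $\rho=1$. The nominal acceptance probability is $\alpha=\bbP(\chi^2_p<c)$. Throughout, $0<c\le c_0$ for an arbitrary fixed $c_0$, so that $\alpha$ is of order $c^{p/2}$.

\subsection{The estimators and their limiting process}

Let $X=T(A)\wedge C(A)$ and $\Delta=\one\{T(A)\le C(A)\}$. For a fixed arm $a$, define
\[
\widehat H_d(t)=\bbP_n\one(A=a,D=d,\Delta=1,X\le t),\qquad
\widehat R_d(t)=\bbP_n\one(A=a,D=d,X\ge t).
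\]
Let $\widehat H_d^C$ be $\widehat H_d$ with $\Delta=0$ in place of $\Delta=1$, and let $\widehat R^C_d(t)=\widehat R_d(t)-\{\widehat H_d(t)-\widehat H_d(t-)\}$. In product integral notation, the censoring weights and the IPCW-KM estimator are
\begin{equation}\label{eq:est}
\frac1{\widehat w_d(t)}=\prod_{(0,t)}\Big(1-\frac{\rmd\widehat H^C_d}{\widehat R^C_d}\Big),\qquad
\widehat S_a(t)=\prod_{(0,t]}\Big(1-\frac{\sum_d\widehat w_d\,\rmd\widehat H_d}{\sum_d\widehat w_d\widehat R_d}\Big),
\end{equation}
where terms with empty risk sets are omitted. If $D$ is constant, the weights cancel and $\widehat S_a$ is the KM estimator. Write $\bbW_n=\sqrt n(\widehat S_a-S_a)$, and let $\varphi(t)$ be the influence function of $\widehat S_a(t)$ under simple randomization (Lemma \ref{l:bahadur}).

Let $b=(A-\pi_1)Z/\sqrt{\pi_1\pi_0}$ and $\beta(t)=\E\{\varphi(t)b\}$. Let $(\bbG,B)$ be centered and jointly Gaussian with the covariance of $(\varphi,b)$. Let $L$ be independent of $(\bbG,B)$, with the law of $B$ given $\|B\|^2<c$. The limiting process in Theorem 2 of \citet{CL} can be written as
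\begin{equation}\label{eq:limit}
\bbL_c=(\bbG-\beta^\top B)+\beta^\top L .
\end{equation}
Its law is that of $\bbG$ given $\|B\|^2<c$.

For functions of $t$, $\|\cdot\|$ is the supremum norm on $[0,\tau]$. We measure weak convergence by the bounded Lipschitz distance
\[
\dBL(\bbW_n,\bbL_c)=\sup_F|\E^\rr F(\bbW_n)-\E F(\bbL_c)| .
\]
Here $F$ ranges over the functionals on c\`adl\`ag paths that are measurable for the coordinate $\sigma$-field and satisfy $|F|\le1$ and $|F(y)-F(y')|\le\|y-y'\|$.

\section{Rates of convergence under rerandomization}\label{sec:main}

\subsection{Upper bounds}

The following condition is needed only for small thresholds.
\begin{itemize}
\item[(C1)] $\limsup_{\|\omega\|\to\infty}|\E\exp(\mathrm i\omega^\top Z)|<1$.
\end{itemize}
This is Cram\'er's condition. It holds whenever the law of $Z$ has an absolutely continuous component.

\begin{theorem}\label{t:upper}
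Under Assumptions \ref{a:pop} and \ref{a:cens}, there are constants $K,\epsilon_0>0$, not depending on $n$ or $c$, with the following property. Let $\delta_n=n^{-1/2}$ in general and $\delta_n=e^{-\epsilon_0n}$ under (C1), and put $\eta_n=n^{-1/2}+\delta_n/\sqrt c$. For all $n\ge2$ and $0<c\le c_0$:
\begin{itemize}
\item[(i)] $\bbP^\rr(\|\bbW_n-\bbG_n\varphi\|>Kn^{-1/2}\log n)\le K\eta_n$.
\item[(ii)] $\dBL(\bbW_n,\bbL_c)\le K(n^{-1/2}\log n+\eta_n)$.
\item[(iii)] Let $\calT\subseteq[0,\tau]$ be a closed interval with $\inf_{t\in\calT}\E\varphi(t)^2>0$. With $K$ depending also on $\calT$, all c\`adl\`ag functions $y_1,y_2$ satisfy
\[
\big|\bbP^\rr(y_1\le\bbW_n\le y_2\text{ on }\calT)-\bbP(y_1\le\bbL_c\le y_2\text{ on }\calT)\big|
\le K(n^{-1/2}\log n+\eta_n).
\]
\end{itemize}
\end{theorem}

For fixed $c$, parts (i) and (ii) give the rate $n^{-1/2}\log n$ in the two conclusions of \citet[Theorem 2]{CL}, for the estimators in \eqref{eq:est}. Part (iii) gives the same rate for the coverage error of a band of any shape that is calibrated by the law of $\bbL_c$.

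The theorem also extends the range of the limit law. It remains valid whenever $nc\to\infty$, that is, whenever $\alpha\gg n^{-p/2}$. Under (C1) it is valid for all $c\ge e^{-\epsilon_0n}$. If $c\to0$ within these ranges, then $\bbW_n$ converges to the Gaussian process $\bbG-\beta^\top B$, so the full variance reduction is attained along the whole curve.

\subsection{Lower bound}

\begin{theorem}\label{t:lower}
Under Assumptions \ref{a:pop} and \ref{a:cens}, suppose that $S_a$ is continuous on $[0,\tau]$ and $S_a(\tau)<1$. There is $\epsilon>0$ such that, for all large $n$ and all $0<c\le c_0$,
\[
\dBL(\bbW_n,\bbL_c)\ge\epsilon\,n^{-1/2}\log n .
\]
This remains true if $\widehat S_a$ is replaced by any nonincreasing c\`adl\`ag estimator.
\end{theorem}

For such $S_a$, the distance therefore has exact order $n^{-1/2}\log n$. This holds uniformly over $(\log n)^{-2}\le c\le c_0$ in general, and uniformly over $e^{-\epsilon_0n}\le c\le c_0$ under (C1). The logarithm arises because $\bbL_c$ rises faster over some short intervals than the error of a monotone estimator can. This is a version of the classical Erd\H os-R\'enyi obstruction to strong approximation.

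\section{Extensions to both arms and to general censoring models}\label{sec:ext}

Inference on $S_1-S_0$ requires the joint law of the two estimators. Neither arm can then be averaged out, and we use the variation in $Z$ that the outcomes leave unexplained. Consider the following conditions, for at least one arm $a'$, with $O=(A,D,\Delta,X)$.
\begin{itemize}
\item[(C2)] $\E\{\Cov(Z\mid O)\mid A=a'\}$ is nonsingular.
\item[(C3)] $\limsup_{\|\omega\|\to\infty}\E\{|\E(e^{\mathrm i\omega^\top Z}\mid O)|^2\mid A=a'\}<1$.
\end{itemize}
Condition (C2) says that no nonzero linear combination of $Z$ is a function of $(D,\Delta,X)$ in arm $a'$. Condition (C3) holds if, with positive probability in that arm, the conditional law of $Z$ has an absolutely continuous component.

\begin{theorem}\label{t:two}
Under Assumptions \ref{a:pop} and \ref{a:cens} and Condition (C2), Theorem \ref{t:upper}(i) and (ii) hold for the pair $\sqrt n(\widehat S_1-S_1,\widehat S_0-S_0)$, and all three parts hold for the difference of its components. Here $\varphi$ is the corresponding influence function, $\bbL_c$ is given by \eqref{eq:limit}, and (C3) replaces (C1).
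\end{theorem}

For censoring models with continuous covariates, such as a Cox model fitted within arm $a$, we obtain the extended range of thresholds but no rate.

\begin{theorem}\label{t:general}
Let Assumption \ref{a:pop} hold. Let $V_i$ consist of $A_i$ and, if $A_i=a$, all observed data of unit $i$. Let $\widehat S_a$ be any estimator computed from $V_1,\ldots,V_n$. Suppose that $\|\bbW_n-\bbG_n\varphi\|\to0$ in probability under simple randomization, where $\{\varphi(t)\}$ is a Donsker class of centered functions of $V$. If $c=c_n\le c_0$ satisfies $\delta_n/\sqrt{c_n}\to0$, with $\delta_n$ as in Theorem \ref{t:upper}, then the same representation holds under rerandomization, and $\dBL(\bbW_n,\bbL_{c_n})\to0$.
\end{theorem}

\section{Discussion}\label{sec:disc}

Under Cram\'er's condition, lowering the threshold leaves the order of the approximation error unchanged, far beyond the thresholds that rejection sampling can reach. Some condition of this type is necessary. If $Z$ is a single binary covariate and $n$ is prime, no allocation is acceptable when $c\le n^{-3}$. We do not claim that the term $(nc)^{-1/2}$ in the general bound is sharp.

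The rates come with restrictions. We assume four moments, where \citet{CL} assume two, and the constants depend on $p$. The rate for the IPCW-KM estimator is proved only for a categorical censoring model. Theorem \ref{t:upper}(iii) concerns nonrandom boundaries, so it does not include the error from estimating the law of $\bbL_c$.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

The positive constants $K$ and $\epsilon$, and those implied by $\lesssim$, may change from line to line. They never depend on $n$, $c$ or the test functional. We may assume that $n$ is large. Put $r=\sqrt c$ and $\lambda_n=n^{-1/2}\log n$, and let $g$ denote an independent standard normal vector.

Let $V_i$ be the part of the data of unit $i$ that the estimator uses. For Theorems \ref{t:upper} and \ref{t:lower}, $V=O$ if $A=a$ and $V=A$ otherwise. For Theorem \ref{t:two}, $V=O$. For Theorem \ref{t:general}, $V$ is as stated there. Let $P$ be the law of $V$, and define
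\[
\calV=\sigma(V_1,\ldots,V_n),\qquad m=\E(b\mid V),\qquad\Gamma=\E\,\Cov(b\mid V).
\]
Except in Theorem \ref{t:two}, take $a'=1-a$. The function
\[
\psi(\omega)=\E\{|\E(e^{\mathrm i\omega^\top Z}\mid V)|^2\mid A=a'\}
\]
is the characteristic function of the difference of two conditionally independent copies of $Z$. In every case this difference has nonsingular covariance, and so $\Gamma$ is nonsingular. By Jensen's inequality and a Taylor expansion,
\begin{equation}\label{eq:psi}
|\E e^{\mathrm i\omega^\top Z}|^2\le\psi(\omega)\le\exp\{-\epsilon(\|\omega\|^2\wedge1)\}
\end{equation}
in a neighborhood of zero. By the \emph{Cram\'er case} we mean that (C1) holds, or (C3) in Theorem \ref{t:two}. Then $\psi$ is bounded away from one outside every neighborhood of zero, and \eqref{eq:psi} holds for all $\omega$.

\section{Rerandomization as a smooth change of measure}

For a positive definite matrix $\Gamma'$, define
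\[
h_{\Gamma'}(x)=\alpha^{-1}\bbP\{\|x+(\Gamma')^{1/2}g\|<r\}.
\]
This is the integral of a Gaussian density over a ball of volume $O(\alpha)$, divided by $\alpha$. Hence $h_{\Gamma'}$ and its first three derivatives are bounded uniformly in $x$ and $c\le c_0$.

\begin{proposition}\label{p:design}
$\E|\E(\rho\mid\calV)-h_\Gamma(\bbG_nm)|\lesssim\eta_n$.
\end{proposition}

Let $\Omega=\epsilon_0\sqrt n$ in general and $\Omega=e^{\epsilon_0n}$ in the Cram\'er case, with $\epsilon_0$ sufficiently small. The proposition is trivial if $r\Omega<1$, so we assume $r\Omega\ge1$ in this section.

\begin{lemma}\label{l:local}
Let $U=\mu+\sum_i\xi_i$, where $\mu$ is measurable for a $\sigma$-field $\calF$, and the $\xi_i$ are independent and centered given $\calF$. Let $\phi$ be the conditional characteristic function of $U$. For a fixed positive definite $\Gamma'$, put
\[
\chi=\|\Cov(U\mid\calF)-\Gamma'\|+\sum_i\E(\|\xi_i\|^3\mid\calF).
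\]
Suppose that
\begin{equation}\label{eq:hyp}
(\E\chi^{4/3})^{3/4}\lesssim n^{-1/2},\qquad
\E|\phi(\omega)|^2\lesssim e^{-\epsilon(\|\omega\|^2\wedge n)}\quad\text{for }\|\omega\|\le\Omega .
\end{equation}
Then, with the supremum over all open or closed balls $\calB$ of radius at most $Kr$,
\[
\E\sup_\calB\big|\bbP(U\in\calB\mid\calF)-\bbP\{\mu+(\Gamma')^{1/2}g\in\calB\mid\calF\}\big|\lesssim\alpha\eta_n .
\]
\end{lemma}

\begin{proof}
Let $\phi_0(\omega)=\exp(\mathrm i\omega^\top\mu-\omega^\top\Gamma'\omega/2)$. A standardized sum of independent real variables with Lyapunov ratio $\ell$ has characteristic function within $16\ell|s|^3e^{-s^2/3}$ of $e^{-s^2/2}$ for $|s|\le1/(4\ell)$ \citep[Chapter V, Lemma 1]{Petrov}. Apply this to $\omega^\top(U-\mu)$, and then change the covariance to $\Gamma'$. When $\chi(1+\|\omega\|)$ is below a small constant, we obtain
\[
|\phi(\omega)-\phi_0(\omega)|\lesssim\chi(1+\|\omega\|)^3\{|\phi(\omega)|+e^{-\epsilon\|\omega\|^2}\}.
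\]
Otherwise the same bound follows from the triangle inequality. H\"older's inequality and \eqref{eq:hyp} now give, for small $\epsilon_0$,
\begin{equation}\label{eq:fourier}
\E\int_{\|\omega\|\le\Omega}|\phi-\phi_0|\,\rmd\omega\lesssim n^{-1/2}(1+\Omega^{p+3}e^{-\epsilon n/4})\lesssim n^{-1/2}.
\end{equation}

Choose a Schwartz probability density $k$ whose Fourier transform is supported in the unit ball, and put $k_\Omega(x)=\Omega^pk(\Omega x)$. Let $q(x)=\{1+\Omega\,\mathrm{dist}(x,\partial\calB)\}^{-p-1}$. The rapid decay of $k$ gives $|\one_\calB-\one_\calB*k_\Omega|\lesssim q$. Also $q\lesssim q*k_\Omega$, because $q$ changes by a bounded factor over distances $1/\Omega$. Thus the functions $f_\pm=(\one_\calB\pm Kq)*k_\Omega$ satisfy $f_-\le\one_\calB\le f_+$.

The points within distance $s$ of $\partial\calB$ have volume $O\{s(r+s)^{p-1}\}$. Therefore $\int(f_+-f_-)\lesssim r^{p-1}/\Omega$ and $\int|f_\pm|\lesssim r^p$. The Fourier transforms of $f_\pm$ vanish for $\|\omega\|>\Omega$, and the Gaussian density is bounded. By Fourier inversion, the difference of the two conditional probabilities is at most
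\[
Kr^p\Big(\frac1{r\Omega}+\int_{\|\omega\|\le\Omega}|\phi-\phi_0|\,\rmd\omega\Big)
\]
in absolute value, for every $\calB$. Now use \eqref{eq:fourier} and $r^p\lesssim\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:design}]
Let $\calE_0=\{\|U\|<r\}$, with $U$ from \eqref{eq:accept}. The vector $U$ is linear in the assignments given the covariates, and linear in the covariates given the assignments. We apply Lemma \ref{l:local} under three kinds of conditioning. Each time, the first part of \eqref{eq:hyp} follows from $\E\|Z\|^4<\infty$ and $\E(\widehat\pi-\pi_1)^4\lesssim n^{-2}$, by the Minkowski and H\"older inequalities.

\emph{Step 1: conditioning on the covariates.} Write
\[
U=(n\pi_1\pi_0)^{-1/2}\sum_i(A_i-\pi_1)(Z_i-\overline Z),
\]
and take $\calF=\calZ$, $\mu=0$ and $\Gamma'=I$. With $s_i=\omega^\top(Z_i-\overline Z)/(2\sqrt{n\pi_1\pi_0})$,
\[
|\phi(\omega)|^2=\prod_i(1-4\pi_1\pi_0\sin^2s_i)\le\prod_{j\le n/2}\exp\{-2\pi_1\pi_0\sin^2(s_{2j}-s_{2j-1})\}.
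\]
The factors on the right do not involve $\overline Z$ and are independent. Each has mean at most $1-\epsilon\{1-|\E\exp(\mathrm i\omega^\top Z/\sqrt{n\pi_1\pi_0})|^2\}$. Thus \eqref{eq:psi} implies the second part of \eqref{eq:hyp}, and
\begin{equation}\label{eq:givenZ}
\E|\bbP(\calE_0\mid\calZ)/\alpha-1|\lesssim\eta_n .
\end{equation}

\emph{Step 2: conditioning on $\calV$.} Write $U=\sum_i\kappa_iZ_i$, where $\kappa_i=(A_i-\widehat\pi)/\sqrt{n\pi_1\pi_0}$. Take $\calF=\calV$, $\mu=\sum_i\kappa_i\E(Z_i\mid V_i)$ and $\Gamma'=\Gamma$. We have
\[
\E\{|\phi(\omega)|^2\mid A_1,\ldots,A_n\}\le\prod_{i:A_i=a'}\psi(\kappa_i\omega).
\]
Except with probability $O(e^{-\epsilon n})$, both arms have size of order $n$ and all $|\kappa_i|$ have order $n^{-1/2}$. So \eqref{eq:hyp} again follows from \eqref{eq:psi}. Moreover,
\[
\mu-\bbG_nm=-(\widehat\pi-\pi_1)(\pi_1\pi_0)^{-1/2}\,\bbG_n\E(Z\mid V)
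\]
has expected norm $O(n^{-1/2})$. Since $h_\Gamma$ is Lipschitz,
\begin{equation}\label{eq:givenV}
\E|\bbP(\calE_0\mid\calV)/\alpha-h_\Gamma(\bbG_nm)|\lesssim\eta_n .
\end{equation}

\emph{Step 3: the estimated covariance.} Let $\calG=\{\|\widehat\Sigma-I\|\le1/2\}$. Then $\calG\in\calZ$ and $\bbP(\calG^c)\lesssim1/n$. Split the indices into two halves $\mathcal I_1$ and $\mathcal I_2$, and put
\[
\theta_j=K\min\Big\{1,\ |\widehat\pi-\pi_1|+\Big\|\frac1n\sum_{i\in\mathcal I_j}(Z_iZ_i^\top-I)\Big\|+\Big\|\frac1n\sum_{i\in\mathcal I_j}Z_i\Big\|^2\Big\}.
\]
Then $\E\theta_j\lesssim n^{-1/2}$. For $K$ large enough, on $(\calE_n\triangle\calE_0)\cap\calG$ we have
\[
\big|\|U\|^2/c-1\big|\le\|\widetilde\Sigma-I\|\le\max(\theta_1,\theta_2).
\]
Let $\calF$ be generated by all assignments and by the $Z_i$ with $i\in\mathcal I_j$, so that $\theta_j$ is $\calF$-measurable. Lemma \ref{l:local} applies to the summands $\kappa_iZ_i$, $i\notin\mathcal I_j$, with $\Gamma'=I/2$; \eqref{eq:hyp} is verified as in Step 2. The set $\{x:|\|x\|^2/c-1|\le\theta_j\}$ is a difference of two balls of radius $O(r)$, and its volume is $O(r^p\theta_j)$. Summing over $j=1,2$ gives
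\begin{equation}\label{eq:shell}
\bbP\{(\calE_n\triangle\calE_0)\cap\calG\}\lesssim\alpha\eta_n .
\end{equation}

\emph{Step 4: normalization.} The definition of $\rho$ gives
\[
\E\{|\rho-\one(\calE_n)/\alpha|\mid\calZ\}=|1-\bbP(\calE_n\mid\calZ)/\alpha| .
\]
By \eqref{eq:givenZ} and \eqref{eq:shell}, it follows that $\E\{|\rho-\one(\calE_0)/\alpha|\one(\calG)\}\lesssim\eta_n$. By \eqref{eq:givenZ}, also
\[
\E[\{\rho+\one(\calE_0)/\alpha\}\one(\calG^c)]\le2\bbP(\calG^c)+K\eta_n .
\]
Hence $\E|\rho-\one(\calE_0)/\alpha|\lesssim\eta_n$. Condition on $\calV$ and use \eqref{eq:givenV}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:general}]
Proposition \ref{p:design} gives $\bbP^\rr(\mathcal H)\lesssim\bbP(\mathcal H)+\eta_n$ for every $\mathcal H\in\calV$. This transfers the Bahadur representation. Under $\bbP$, the pair $(\bbW_n,\bbG_nm)$ converges weakly to a Gaussian pair $(\bbG,G_m)$, and we may take $B=G_m+\Gamma^{1/2}g$. The maps $(y,x)\mapsto F(y)h_\Gamma(x)$ are bounded and Lipschitz uniformly in $F$ and $c$. Therefore, uniformly in $F$,
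\[
\E^\rr F(\bbW_n)=\E\{F(\bbG)h_\Gamma(G_m)\}+o(1)=\E F(\bbL_c)+o(1).\qedhere
\]
\end{proof}

\section{Three lemmas under simple randomization}

From now on $\widehat S_a$ is given by \eqref{eq:est}. The range of $V$ consists of finitely many half-lines and points. Mapping them monotonically into disjoint intervals, we regard $V$ as a real variable. Let $\|\cdot\|_\rmv$ be the supremum norm plus the total variation. Call $f(t,v)$ \emph{admissible} if $\E f(t,V)=0$ and its $\|\cdot\|_\rmv$ norm in each argument is bounded uniformly in the other.

For the KM estimator, the remainder bound in the next lemma is due to \citet{MRe}. We give a proof that covers the weights and ties.

\begin{lemma}\label{l:bahadur}
There is an admissible $\varphi$, right-continuous in $t$, such that
\[
\bbP(\|\bbW_n-\bbG_n\varphi\|>K\lambda_n)\lesssim1/n .
\]
With $w_d(t)=1/\bbP\{C(a)\ge t\mid D=d\}$, and uniformly over $s<t$,
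\begin{equation}\label{eq:incr}
\varphi(t)-\varphi(s)=-\pi_a^{-1}w_D(X)\one(A=a,\Delta=1,s<X\le t)+O\{S_a(s)-S_a(t)\}.
\end{equation}
\end{lemma}

\begin{proof}
All bounds in this proof hold outside events of probability $O(1/n)$. Call $\widehat F$ \emph{regular}, with limit $F$ and influence function $f$, if $f$ is admissible and
\[
\|\widehat F\|_\rmv+\|F\|_\rmv\lesssim1,\qquad\|\widehat F-F-\bbP_nf\|\lesssim n^{-1}\log n .
\]
The Dvoretzky-Kiefer-Wolfowitz inequality and bounded variation in $v$ give $\|\bbP_nf\|^2\lesssim n^{-1}\log n$. So regularity is preserved by sums, products and left limits, and by reciprocals when $\inf F>0$. We show that it is also preserved by integrals and product integrals.

\emph{Integrals.} Let $\widehat F_1$ and $\widehat F_2$ be regular, where $\widehat F_2,F_2,f_2$ are right-continuous and vanish at zero. Integration by parts gives
\begin{equation}\label{eq:parts}
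\Big\|\int_0^\cdot F_1\,\rmd F_2\Big\|\le2\min(\|F_1\|\,\|F_2\|_\rmv,\ \|F_1\|_\rmv\|F_2\|).
\end{equation}
It also shows that $f=\int f_1\,\rmd F_2+\int F_1\,\rmd f_2$ is admissible. By \eqref{eq:parts},
\[
\int_0^t\widehat F_1\,\rmd\widehat F_2=\int_0^tF_1\,\rmd F_2+\bbP_nf(t)+\frac1{n^2}\sum_{i\ne j}\kappa(t,V_i,V_j)+O\Big(\frac{\log n}n\Big),
\]
where $\kappa(t,v,v')=\int_0^tf_1(s,v)f_2(\rmd s,v')$. This kernel is centered in $v$ and in $v'$, and has uniformly bounded variation in $t$. For a bounded kernel centered in each argument, $\bbP(|\sum_{i\ne j}\kappa|>Knx)\le Ke^{-x}$ \citep[Proposition 2.3]{AG}.

To make this uniform in $t$, let $\mu(t)$ be the expected variation of $\kappa(\cdot,V_1,V_2)$ on $[0,t]$. The level sets of $\lceil n\mu\rceil$ divide $[0,\tau]$ into $O(n)$ intervals. On each, the oscillation of $\kappa$ is a bounded nonnegative kernel with mean at most $1/n$. Its U-statistic is an average of means of $\lfloor n/2\rfloor$ independent terms \citep[Section 5]{Hoeffding}. By Jensen's inequality, $n$ times this statistic has a bounded exponential moment. A union bound over the intervals shows that $\sup_t|\sum_{i\ne j}\kappa|\lesssim n\log n$. Thus the integral is regular.

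\emph{Product integrals.} Let $\widehat\Lambda$ be a regular cumulative hazard with limit $\Lambda$. Let $\widehat S$ and $S$ be the corresponding survival functions, and suppose $S(\tau)>0$. Put $Q=\widehat S/S$ and $M=\int(S_-/S)\,\rmd(\widehat\Lambda-\Lambda)$. Then $M$ is regular with limit zero, and $\|Q\|_\rmv\lesssim1$. Duhamel's equation \citep{GJ} reads $Q=1-\int Q_-\,\rmd M$, so $\|Q-1\|\lesssim\|M\|$ by \eqref{eq:parts}. The remainder $Q^*=Q-1+M=-\int(Q_--1)\,\rmd M$ thus satisfies $\|Q^*\|_\rmv\lesssim\|M\|$, and
\[
Q^*=\int M_-\,\rmd M-\int Q^*_-\,\rmd M .
\]
The first integral is regular with zero limit and zero influence function. The second is $O(\|M\|^2)$ by \eqref{eq:parts}. Hence $\widehat S=S-SM+O(n^{-1}\log n)$ is regular.

The functions $\widehat H_d,\widehat R_d,\widehat H^C_d,\widehat R^C_d$ are regular, and \eqref{eq:est} is formed from them by the operations above. By Assumption \ref{a:cens}, all denominators have limits bounded away from zero. The limits of $\widehat w_d$, $\sum_d\widehat w_d\widehat R_d$ and $\widehat S_a$ are $w_d$, $\pi_aS_a(\cdot-)$ and $S_a$. This proves the first claim. The limit of $\rmd\widehat H_d$ is at most $-\rmd S_a$. So in the formulas above for the influence function, the only part of $\rmd\varphi$ not bounded by $K|\rmd S_a|$ is the jump at the unit's own observed event. That jump is $-w_D(X)/\pi_a$, which gives \eqref{eq:incr}.
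\end{proof}

\begin{lemma}\label{l:kmt}
Let $V_1,\ldots,V_\nu$, $\nu\le n$, be independent with an arbitrary common law $Q$. On an extension of the probability space, there is a centered Gaussian process $\bbG_Q$ with the covariance of $\varphi$ under $Q$ such that, for $x>0$,
\[
\bbP\Big\{\Big\|\sum_{i=1}^\nu\{\varphi(\cdot,V_i)-Q\varphi\}-\sqrt\nu\,\bbG_Q\Big\|>K(\log n+x)\Big\}\le Ke^{-x}.
\]
Moreover $\bbP(\|\bbG_Q\|>x)\le Ke^{-x^2/K}$. The constant does not depend on $Q$.
\end{lemma}

\begin{proof}
For the class of indicators of half-lines, the first bound is the theorem of \citet{KMT} after the quantile transformation. The second is the tail bound for a Brownian bridge. Each $\varphi(t,\cdot)$ is a constant plus a signed mixture of such indicators, with total mass at most $K$. Taking the same mixtures of the bridge proves the lemma.
\end{proof}

A \emph{test functional} will mean either a functional in the definition of $\dBL$, or the indicator of a band in Theorem \ref{t:upper}(iii). For bands, the next lemma is an anti-concentration inequality of the type in \citet{CCK}. We include a proof because it is needed uniformly over shifts.

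\begin{lemma}\label{l:osc}
Fix $\sigma>0$. Uniformly over test functionals $F$, paths $y$ and $s>0$,
\[
\E\sup_{\|y'\|\le s}|F(y+y'+\sigma\bbG)-F(y+\sigma\bbG)|\lesssim s .
\]
\end{lemma}

\begin{proof}
Only bands need an argument. Let
\[
M=\sup_\calT\max(y+\sigma\bbG-y_2,\ y_1-y-\sigma\bbG).
\]
The supremum in the lemma is at most $\one(|M|\le s)$. First replace $\calT$ by a finite subset. Then $M$ is a maximum of affine functions of a standard normal vector $g$, whose gradients have squared norm at least $\epsilon$. Let $M_k$ be $k^{-1}$ times the logarithm of the sum of the exponentials of $k$ times these functions. It is smooth and convex, so its Laplacian is nonnegative. For smooth nondecreasing $f$ with values in $[0,1]$ and bounded derivative, Gaussian integration by parts gives
\[
\E\{f'(M_k)\|\nabla M_k\|^2\}\le\E\{f(M_k)\,g^\top\nabla M_k\}\le\sigma\E\|\bbG\| .
\]
Letting $k\to\infty$ yields $\E f'(M)\lesssim1$. By right-continuity of the paths, this passes from finite subsets to $\calT$. Choose $f$ with $f'\ge1/(4s)$ on $[-s,s]$.
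\end{proof}

\section{Approximation through latent strata}

\begin{proposition}\label{p:strata}
Uniformly over test functionals,
\[
|\E\{F(\bbW_n)h_\Gamma(\bbG_nm)\}-\E F(\bbL_c)|\lesssim\lambda_n .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: random rounding.} Fix a small $\gamma\in(0,1/2)$. Independently across units, we construct a label $J$ and a vector $\widetilde m$. With probability $\gamma$, independently of $V$, set $J=0$ and $\widetilde m=0$. Otherwise let $l\ge0$ be the least integer with $\|m\|\le2^l$. Round each coordinate of $m$ at random to an adjacent multiple of $\gamma2^l$, preserving its mean, and divide the result by $1-\gamma$ to obtain $\widetilde m$. For each $l$ there are at most $(2/\gamma+3)^p$ possible values of $\widetilde m$. Number the pairs $(l,\widetilde m)$ as $1,2,\ldots$ in nondecreasing order of $l$, and let $J$ be the number of the realized pair.

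Then $\widetilde m$ is a function of $J$, $\E(\widetilde m\mid V)=m$ and $\|\widetilde m\|\lesssim1+\|m\|$. Since $\E\|m\|^4<\infty$,
\begin{equation}\label{eq:tail}
\E\|\widetilde m\|^4<\infty,\qquad\E\{(1+\|\widetilde m\|^2)\one(J\ge k)\}\lesssim e^{-\epsilon k}\quad(k\ge1).
\end{equation}
The matrix $\widetilde\Gamma=\E\,\Cov(\widetilde m\mid V)$ tends to zero with $\gamma$. Fix $\gamma$ so that $\Gamma-\widetilde\Gamma$ is positive definite, and write $h=h_{\Gamma-\widetilde\Gamma}$. Then $h_\Gamma(x)=\E h(x+\widetilde\Gamma^{1/2}g)$.

Given $\calV$, the rounding errors $\widetilde m_i-m_i$ are independent and centered. Replace them one at a time by Gaussian vectors with the same conditional covariances (Lindeberg's method), and then change the total covariance to $\widetilde\Gamma$. Since $h$ has three bounded derivatives,
\[
|\E\{h(\bbG_n\widetilde m)\mid\calV\}-h_\Gamma(\bbG_nm)|\lesssim
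n^{-1/2}\,\bbP_n\E(\|\widetilde m-m\|^3\mid V)+\|\bbP_n\Cov(\widetilde m\mid V)-\widetilde\Gamma\| .
\]
The right side has mean $O(n^{-1/2})$. It therefore suffices to approximate $\E\{F(\bbW_n)h(\bbG_n\widetilde m)\}$.

\emph{Step 2: smoothing by the stratum $J=0$.} Put $\bbY_n=\bbG_n\{\one(J\ne0)\varphi\}$. Condition on all labels and on the $V_i$ with $J_i\ne0$. The remaining $\nu_0$ observations are independent with law $P$. Lemma \ref{l:kmt} couples them with a copy $\bbG_0$ of $\bbG$ that is independent of the conditioning variables. Outside an event of probability $O(1/n)$, we have $|\sqrt{\nu_0/n}-\sqrt\gamma|\,\|\bbG_0\|\lesssim\lambda_n$. Together with Lemma \ref{l:bahadur}, this gives
\[
\bbP(\|\bbW_n-\bbY_n-\sqrt\gamma\,\bbG_0\|>K\lambda_n)\lesssim1/n .
\]
Define $\overline F(y)=\E F(y+\sqrt\gamma\,\bbG)$. By Lemma \ref{l:osc}, $\overline F$ is $K$-Lipschitz, and
\begin{equation}\label{eq:smooth}
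|\E\{F(\bbW_n)h(\bbG_n\widetilde m)\}-\E\{\overline F(\bbY_n)h(\bbG_n\widetilde m)\}|\lesssim\lambda_n .
\end{equation}

Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms of $L^1(P)$ and $L^2(P)$. For centered $u\in L^2(P)$, the path $P(u\varphi)$ lies in the Cameron-Martin space of $\bbG$. So $\overline F$ is smooth along any finite-dimensional space of such paths. We claim that
\begin{equation}\label{eq:deriv}
\Big|\frac{\rmd^j}{\rmd s^j}\overline F\{y+sP(u\varphi)\}\Big|\lesssim\|u\|_1\|u\|_2^{j-1},\qquad j=1,2,3 .
\end{equation}
Write $\sqrt\gamma\,\bbG$ as a sum of two independent copies of $\sqrt{\gamma/2}\,\bbG$. Averaging over the first makes $F$ Lipschitz, by Lemma \ref{l:osc}. The second is the sum of an independent remainder and $P(u\varphi)$ times a centered normal variable with variance $\gamma/(2\|u\|_2^2)$. Since $\|P(u\varphi)\|\lesssim\|u\|_1$, the function of $s$ in \eqref{eq:deriv} is a $K\|u\|_1$-Lipschitz function convolved with that normal density. This proves the claim.

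\emph{Step 3: approximation within strata.} Fix $k\ge1$ and group the units by $J\wedge k$. For $j=0,\ldots,k$, let $p_j$ be the probability of group $j$, $\nu_j$ its size, and $P_j$ the law of $V$ within it. Groups of probability zero are omitted. Note that $P_0\varphi=0$.

Given the variables $J_i\wedge k$, apply Lemma \ref{l:kmt} separately in groups $1,\ldots,k$. This yields Gaussian processes $\bbG_{P_j}$ that are independent of each other and of those variables. Put
\[
\bbY_{n,k}=\sum_{j=1}^k\sqrt{p_j}\,\bbG_{P_j}+n^{-1/2}\sum_{i=1}^nP_{J_i\wedge k}\,\varphi .
\]
We have $\E(\sqrt{\nu_j/n}-\sqrt{p_j})^2\le\E(\nu_j/n-p_j)^2/p_j\le1/n$. Hence
\begin{equation}\label{eq:within}
(\E\|\bbY_n-\bbY_{n,k}\|^2)^{1/2}\lesssim k\lambda_n ,
\end{equation}
with a constant that does not depend on $k$.

\emph{Step 4: approximation of the stratum sizes.} Let $\widetilde m^{(k)}=\widetilde m\one(J<k)$ and $\widetilde m^{(\infty)}=\widetilde m$. Let $\bbY$ and the vectors $G_k$ be centered and jointly Gaussian, with the covariance of $\one(J\ne0)\varphi$ and the $\widetilde m^{(k)}$. We claim that, for $k'\le k<\infty$,
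\begin{equation}\label{eq:between}
|\E\{\overline F(\bbY_{n,k})h(\bbG_n\widetilde m^{(k')})\}-\E\{\overline F(\bbY)h(G_{k'})\}|\lesssim k/\sqrt n .
\end{equation}

Let $u_j=\rmd P_j/\rmd P-1$, and let $z_j$ be the value of $\widetilde m^{(k')}-\E\widetilde m^{(k')}$ in group $j$. Then $P_j\varphi=P(u_j\varphi)$, $\|u_j\|_1\le2$ and $\|u_j\|_2^2\le1/p_j$. Given the $\bbG_{P_j}$, the first expectation in \eqref{eq:between} is that of a smooth function of a normalized sum of $n$ independent copies of the centered vector $(u_{J\wedge k},z_{J\wedge k})$. Replace these one at a time by independent copies of $\sum_j\sqrt{p_j}\,g_j(u_j,z_j)$, where the $g_j$ are independent standard normal variables. The first two moments agree. By \eqref{eq:deriv} and Taylor's formula, the total error is at most $Kn^{-1/2}$ times the sum, over the two kinds of summand $(u,z)$, of
\[
\E\{\|u\|_1(\|u\|_2+\|z\|)^2+\|z\|^3\}.
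\]
For both kinds, $\E\|u\|_2^2\le k+1$ and $\E\|z\|^4\lesssim1$. For the discrete summand, $\|u\|_1\le2$. For the Gaussian summand, $\E\|u\|_2^4\le3(k+1)^2$, and $\E\|u\|_1^2\le4(\sum_j\sqrt{p_j})^2\lesssim1$ by \eqref{eq:tail}. Both expectations are therefore $O(k)$. After the replacement, the within-group and between-group covariances add up to the covariance of $(\bbY,G_{k'})$. This proves \eqref{eq:between}.

\emph{Step 5: telescoping.} Define
\[
e_k=\E\{\overline F(\bbY_n)h(\bbG_n\widetilde m^{(k)})\}-\E\{\overline F(\bbY)h(G_k)\}.
\]
By \eqref{eq:within} and \eqref{eq:between}, $|e_1|\lesssim\lambda_n$. To bound $e_{2k}-e_k$, use the same process $\bbY_{n,2k}$ in both terms. By \eqref{eq:tail}, the difference $h(\bbG_n\widetilde m^{(2k)})-h(\bbG_n\widetilde m^{(k)})$ has $L^2$ norm $O(e^{-\epsilon k})$. The Cauchy-Schwarz inequality, \eqref{eq:within}, and \eqref{eq:between} for $2k$ groups then give
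\[
|e_{2k}-e_k|\lesssim ke^{-\epsilon k}\lambda_n+k/\sqrt n .
\]
Also $|e_\infty-e_k|\lesssim e^{-\epsilon k}$ by \eqref{eq:tail}. Sum over $k=1,2,4,\ldots$, stopping at the first $k$ with $e^{-\epsilon k}\le n^{-1/2}$. This $k$ is $O(\log n)$, so $|e_\infty|\lesssim\lambda_n$.

\emph{Step 6: identification of the limit.} Take $\bbG_0$ and $g$ independent of $(\bbY,G_\infty)$. The pair
\[
\big(\bbY+\sqrt\gamma\,\bbG_0,\ \ G_\infty+(\Gamma-\widetilde\Gamma)^{1/2}g\big)
\]
has the law of $(\bbG,B)$. Indeed, the covariance of $\bbY$ is $1-\gamma$ times that of $\bbG$. The second component has covariance $\E mm^\top+\widetilde\Gamma+\Gamma-\widetilde\Gamma=I$. The cross-covariance is $\E\varphi\widetilde m=\E\varphi m=\beta$. Hence
\[
\E\{\overline F(\bbY)h(G_\infty)\}=\alpha^{-1}\E\{F(\bbG)\one(\|B\|<r)\}=\E F(\bbL_c).
\]
Combining this with Step 1, \eqref{eq:smooth} and Step 5 completes the proof.
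\end{proof}

\begin{proof}[Proof of Theorems \ref{t:upper} and \ref{t:two}]
The processes $\bbW_n$ and $\bbG_n\varphi$ are $\calV$-measurable. Part (i) follows from Lemma \ref{l:bahadur}, Proposition \ref{p:design} and the boundedness of $h_\Gamma$. For a test functional $F$, Propositions \ref{p:design} and \ref{p:strata} give
\[
\E^\rr F(\bbW_n)=\E\{F(\bbW_n)h_\Gamma(\bbG_nm)\}+O(\eta_n)=\E F(\bbL_c)+O(\lambda_n+\eta_n).
\]
This proves (ii) and (iii). The estimator entered only through its $\calV$-measurability and the first claim of Lemma \ref{l:bahadur}. With $V=O$, these hold for the difference and componentwise for the pair. This proves Theorem \ref{t:two}.
\end{proof}

\section{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Put $s=\theta n^{-1}\log n$, with $\theta>0$ to be chosen. By continuity, $[0,\tau]$ contains $\lfloor\{1-S_a(\tau)\}/s\rfloor$ disjoint intervals $I_j$ over each of which $S_a$ falls by exactly $s$. Write $y(I_j)$ for the increment of a path $y$ over $I_j$.

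The variables $\pi_a^{-1}w_D(X)\one(A=a,\Delta=1,X\in I_j)$ have disjoint supports, mean $s$, and nonzero values in $[1,K]$. By \eqref{eq:incr}, for large $n$,
\[
\E\varphi(I_j)^2\lesssim s,\qquad\E\{\varphi(I_j)-\varphi(I_{j'})\}^2\ge s\quad(j\ne j').
\]
Sudakov's minoration gives $\E\max_j\bbG(I_j)\ge2\epsilon_1\sqrt{s\log n}$ for large $n$, with $\epsilon_1>0$ an absolute constant. The Gaussian Poincar\'e inequality shows that this maximum has variance $O(s)$. Further, $\max_j\|\beta(I_j)\|\lesssim\sqrt s$ and $\E\|L-B\|^2\le2p$. By \eqref{eq:limit}, with probability tending to one uniformly in $c$,
\[
\max_j\bbL_c(I_j)\ge\epsilon_1\sqrt{s\log n}=\epsilon_1\sqrt\theta\,\lambda_n .
\]
On the other hand, a nonincreasing estimator always satisfies $\bbW_n(I_j)\le\sqrt n\,s=\theta\lambda_n$. Choose $\theta=\epsilon_1^2/4$ and
\[
F(y)=\min\Big[1,\ \tfrac12\{\max_jy(I_j)-\theta\lambda_n\}^+\Big].
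\]
This functional is bounded by one and is 1-Lipschitz. It satisfies $F(\bbW_n)=0$, while $\E F(\bbL_c)\ge\theta\lambda_n/4$ for large $n$.
\end{proof}

\end{document}
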